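# Stability in Function Space: An Explicit Lyapunov Function for Slope Learning in Bayesian Bertrand Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone pricing function can be learned by updating its slopes, which couples the prices of all cost types. In Bayesian Bertrand competition the Minty condition fails, and the stability of such learning has been investigated by numerical Lyapunov searches with a few strategy segments. We give an explicit Lyapunov function for symmetric self-play with exact gradients in the continuous-strategy game. It is a weighted Dirichlet energy of the slope error.

With inelastic demand, normalized entropic learning converges to equilibrium in time average from every positive pricing function with $H^1$ log-slope. This holds for any number of firms and any regular cost prior, including every positive $C^1$ density. If the initial energy is finite, the last iterate converges in $C^1$ exactly when the lowest-cost type initially satisfies its first-order condition.

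For Beta$(1,\ell)$ costs and every demand $(1-p)^s$ with $s\in\mathbb N_0$, small Euclidean, entropic, and Burg proximal steps converge in $C^1$ under the two analogous initial conditions. Here slopes are confined to $[\delta,1]$, with $\delta\ge s/(s+1)$ when $s\ge2$. Across priors, entropy is singled out: every other Tsallis geometry has an unstable equilibrium in some duopoly with a smooth positive cost density.

## 1 Introduction

An equilibrium of a Bayesian game with continuous types is a profile of functions. Learning-based solvers represent these functions by parameters and follow payoff gradients in self-play (Bichler et al., 2021). Each parameter typically affects the actions of many types. A simple representation of this kind describes an increasing pricing function by its slopes.

Höhener and Bichler (2026) analyze this representation in Bayesian Bertrand competition. They prove that the Minty condition fails in every neighborhood of equilibrium, so the usual Bregman divergence is not a Lyapunov function. They then search for polynomial substitutes by semidefinite programming. The search returns numerical candidates for 243 systems with two to four segments, all with Beta$(1,\ell)$ costs and an affine equilibrium. It leaves open the function-space dynamics, non-affine equilibria, and the reason why learning is stable at all.

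We identify a mechanism. Suppose that demand is inelastic, and compare the current strategy $\beta$ with the equilibrium $\beta^*$ through $\eta=\log(\beta'/\beta^{*\prime})$. We measure how much $\eta$ varies across types:
$$
L(\beta)=\frac12\int_0^1\frac{\eta'(c)^2}{\mu(c)}\,dc,
$$
where $\mu$ is an explicit weight. Along normalized entropic learning,
$$
\frac{dL}{dt}=P-\mathrm{KL}(\beta^*\|\beta)-\int_0^1\bigl(e^{-\eta}-1+\eta\bigr)\,dc .
$$
Here pricing functions are read as distribution functions. The constant $P\ge0$ measures the initial error in the first-order condition of the lowest-cost type. The identity is exact, holds arbitrarily far from equilibrium, and needs no concavity or hazard-rate condition on the prior.

If $P=0$, the identity gives last-iterate convergence. If $P>0$, energy enters at the lowest cost at a constant rate. We show that almost all of it remains in a shrinking layer of types, which yields convergence in time average.

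### 1.1 Contributions

1. **An explicit Lyapunov function for every regular prior.** With inelastic demand and finite initial energy, entropic learning converges in $C^1$ if and only if one conserved quantity at the lowest cost has its equilibrium value (Theorem 1).

2. **Global convergence in time average.** With inelastic demand, normalized entropic learning converges in time average from every positive strategy with $H^1$ log-slope. Neither initial condition of Theorem 1 is needed (Theorem 2). Sufficiently fine piecewise-linear implementations reach any prescribed average accuracy (Corollary 1).

3. **Elastic demand under all three geometries.** For Beta$(1,\ell)$ costs, any number of firms, and any demand exponent, the Euclidean, entropic, and Burg recursions converge in function space with small steps (Theorem 3). The result assumes box constraints on the slopes, finite initial energy, and the equilibrium slope at the lowest cost.

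4. **A characterization of entropy.** With inelastic demand, the entropic geometry is the only member of the Tsallis family that is stable, in the sense of Theorem 4, for every regular prior.

Section 2 discusses earlier work. Sections 3 and 4 specify the game and the dynamics, Section 5 presents the results, and Section 6 concludes. The longer proofs are in the supplement.

## 2 Related Work

**Learning without variational stability.** The Minty condition underlies the standard last-iterate theory of regularized learning (Mertikopoulos and Zhou, 2019). Bichler et al. (2025) show that it fails in first-price auctions. Our model, the slope representation, and the three geometries come from Höhener and Bichler (2026). Their Lyapunov candidates are computed separately for each game and resolution. We work analytically in the continuous-strategy game.

**Convergence in function space.** The closest convergence theorem is due to Bichler, Hierhager, and Höhener (2026). They study a different dynamic, in which each type moves its own price along its own interim gradient. A comparison principle gives uniform last-iterate convergence, with rates, from every feasible continuous monotone strategy. They note that representations which couple types require a separate argument, that elastic demand lies outside their class, and that their solutions can lose differentiability. Our conclusions need more from the initial strategy. They cover coupled updates, control slopes as well as prices, and include elastic demand.

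**Regret-based explanations.** Ahunbay and Bichler (2025) prove uniqueness results for symmetric coarse correlated equilibria of first-price auctions, assuming a strictly concave prior or strictly increasing strategies. Bürgermeister et al. (2026) give numerical evidence for a sharper equilibrium notion under other priors. These papers address time averages of regret-minimizing play. Our dynamics update a single pure strategy, and our proofs use no regret bound.

**Sources of the method.** The normalized entropic flow is the continuous-time form of exponentiated gradient (Kivinen and Warmuth, 1997; Mertikopoulos and Sandholm, 2018). Differentiating it in the cost variable produces a wave equation in characteristic coordinates. Our multiplier is the one behind the classical momentum law for such equations. Here the dependence of the profit margin on the strategy turns that law into a dissipation identity.

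## 3 Bayesian Bertrand Model

### 3.1 Environment

There are $n\ge2$ firms with independent private costs on $[0,1]$, drawn from a distribution $F$ with density $f$. The firm with the lowest price $p$ serves demand $(1-p)^s$, where $s\in\mathbb N_0$, and earns $k(p,c)=(1-p)^s(p-c)$. The inelastic case $s=0$ is a first-price auction with value $1-c$ and bid $1-p$. Write
$$
S=(1-F)^{n-1},\qquad h=-S'
$$
for the survival function and density of the lowest rival cost.

**Assumption 1 (Regular prior).** The density is $f(c)=(1-c)^{\ell-1}f_0(c)$, where $\ell\ge1$ and $f_0\in C^1[0,1]$ is strictly positive.

This assumption holds throughout. It includes all positive $C^1$ densities and all Beta$(1,\ell)$ priors with $\ell\ge1$. We put $a=\ell(n-1)$ and use the strategy classes
$$
\mathcal B=\{\beta\in C^1[0,1]:\ \beta(1)=1,\ \beta'>0,\ \log\beta'\in H^1(0,1)\},\qquad
\mathcal B_+=\{\beta\in\mathcal B:\ \beta(0)>0\}.
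$$

### 3.2 Symmetric equilibrium

For $s=0$, the symmetric equilibrium is (Krishna, 2010)
$$
\beta^*(c)=c+\pi^*(c),\qquad \pi^*(c)=\frac1{S(c)}\int_c^1S,\qquad \beta^{*\prime}=\frac{\pi^*h}{S}. \tag{1}
$$
Rescaling the integrals over $[c,1]$ gives $1-F=(1-c)^\ell f_1$ and $\int_c^1S=(1-c)^{a+1}f_2$, with $f_1,f_2$ positive and $C^1$. Hence $\beta^{*\prime}=(n-1)f_0f_2/f_1^n$ is positive and $C^1$ on $[0,1]$, and $\beta^*\in\mathcal B_+$.

For Beta$(1,\ell)$ costs and any $s$, the equilibrium is affine (Höhener and Bichler, 2026):
$$
\beta^*(c)=1-r(1-c),\qquad r=\frac{a+s}{a+s+1}.
$$

### 3.3 The slope gradient

When all firms use $\beta$, the payoff derivative of a unilateral deviation in direction $\Delta$ is
$$
\int_0^1\Delta\,\bigl[S\,\partial_pk-kh/\beta'\bigr]f\,dc,
$$
with $k$ and $\partial_pk$ evaluated at $(\beta(c),c)$. If $\Delta(1)=0$, this equals $\int_0^1\Delta'v_\beta\,dc$, where
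$$
v_\beta(c)=\int_0^c\Bigl[\frac{kh}{\beta'}-S\,\partial_pk\Bigr]f . \tag{2}
$$
Thus $v_\beta$ is the game gradient with respect to the slope. For a piecewise-linear strategy, its integral over the $i$th segment is the gradient component $v_i$ of Höhener and Bichler (2026).

For $s=0$, define
$$
\pi=\beta-c,\qquad \eta=\log\frac{\beta'}{\beta^{*\prime}},\qquad \mu=\frac{fh}{\beta^{*\prime}} .
$$
The weight $\mu$ is continuous and comparable to $(1-c)^{\ell n-2}$. Equations (1) and (2) give
$$
v_\beta'=\mu\,(\pi e^{-\eta}-\pi^*),\qquad v_\beta(0)=0. \tag{3}
$$

## 4 Regularized Learning in Function Space

### 4.1 Learning geometries

All firms share one strategy $\beta_t$, with $\beta_t(1)=1$. The Tsallis regularizer of index $q$ has second derivative $x^{q-2}$ and generates the unconstrained flow
$$
\partial_t\beta'=(\beta')^{2-q}\,v_\beta. \tag{T$_q$}
$$
The indices $q=0,1,2$ give the Burg, entropic, and Euclidean geometries.

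A strategy in $\mathcal B_+$ is the distribution function of a probability measure with density $\beta'$ and an atom $b=\beta(0)$. Entropic regularization of this whole measure gives the *normalized entropic flow*, or multiplicative weights:
$$
\partial_t\beta'=\beta'\,(v_\beta-\bar v),\qquad \bar v=\int_0^1v_\beta\,\beta'\,dc. \tag{MW}
$$
Integration gives $\dot b=-\bar v\,b$. Strategies therefore stay increasing with prices in $(0,1]$, without any projection.

In the variable $\log\beta'$, each flow is an ordinary differential equation with a smooth vector field on $H^1$. It has a unique local solution. By (2), a bound on $\|\log\beta'\|_\infty$ bounds $\|v_\beta\|_{C^1}$. Hence the solutions of (T$_1$) and (MW) continue as long as $\log\beta'$ stays bounded.

### 4.2 A conserved quantity

The slope at $c=0$ receives no gradient, because $v_\beta(0)=0$. Thus (T$_q$) conserves $\beta'(0)$, and (MW) conserves
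$$
w_0=\log\frac{h(0)\,\beta(0)}{\beta'(0)} .
$$
For $s=0$, the equation $w_0=0$ is the first-order condition of the lowest-cost type. Since $h(0)=(n-1)f(0)$, it can be imposed without knowing $\beta^*$.

### 4.3 Proximal recursion

For elastic demand we use discrete time and confine the slope $x=\beta'$ to $[\delta,1]$. The upper bound keeps prices at or above cost. Let $\psi\in C^2[\delta,1]$ satisfy $\psi''>0$. The proximal step with regularizer $\int\psi(x)\,dc$ and step size $\gamma_j>0$ is
$$
\psi'(x_{j+1})=\operatorname{clip}\bigl(\psi'(x_j)+\gamma_jv_{\beta_j}\bigr), \tag{4}
$$
where clip is the pointwise projection onto $[\psi'(\delta),\psi'(1)]$.

## 5 Lyapunov Stability and Convergence

Sections 5.1–5.3 assume $s=0$. We write $\varphi(z)=e^z-1-z\ge0$ and $b^*=\beta^*(0)$.

### 5.1 The Lyapunov identity

Define the energy, flux, and dissipation density
$$
L(\beta)=\frac12\int_0^1\frac{\eta'^2}{\mu}\,dc,\qquad
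\Phi=\pi(e^{-\eta}-1)+\pi^*\eta,\qquad
d=\varphi(-\eta)+\beta^{*\prime}\varphi(\eta).
$$
For a duopoly with a positive density, $L$ is finite on all of $\mathcal B$. In general, finiteness is a condition near $c=1$. For Beta$(1,\ell)$ costs it holds whenever $\beta$ is affine near $c=1$.

**Proposition 1 (Dissipation identity).** *Suppose that $L(\beta_0)<\infty$. Along (T$_1$) and (MW),*
$$
\frac{dL}{dt}=\Phi(0)-\int_0^1d\,dc. \tag{5}
$$
*Along (MW), this reads*
$$
\frac{dL}{dt}=b^*\varphi(w_0)-\mathrm{KL}(\beta^*\|\beta_t)-\int_0^1\varphi(-\eta)\,dc, \tag{6}
$$
*where $\mathrm{KL}(\beta^*\|\beta)=b^*\log(b^*/b)-\int_0^1\beta^{*\prime}\eta\,dc$.*

*Proof.* The term $\bar v$ does not depend on $c$. By (3), both flows therefore satisfy
$$
\partial_t\eta'=\mu\,(\pi e^{-\eta}-\pi^*). \tag{7}
$$
It follows that $\eta'/\sqrt\mu$ is a $C^1$ curve in $L^2$ and that $dL/dt=\int\eta'(\pi e^{-\eta}-\pi^*)\,dc$. Since $\pi'=\beta^{*\prime}e^\eta-1$ and $\pi^{*\prime}=\beta^{*\prime}-1$,
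$$
\Phi'+\eta'(\pi e^{-\eta}-\pi^*)=(\beta^{*\prime}e^\eta-1)(e^{-\eta}-1)+(\beta^{*\prime}-1)\eta=-d .
$$
Both margins vanish at $c=1$, so $\Phi(1)=0$. Integration proves (5).

Under (MW), the relation $\beta^{*\prime}(0)=h(0)b^*$ gives $\eta(0)=\log(b/b^*)-w_0$. Hence
$$
\Phi(0)=b^*\varphi(w_0)-b^*\varphi\bigl(\log(b/b^*)\bigr). \tag{8}
$$
Both measures have total mass one, so $b^*\varphi(\log(b/b^*))+\int\beta^{*\prime}\varphi(\eta)\,dc=\mathrm{KL}(\beta^*\|\beta)$. This proves (6). ∎

Minty's inequality pairs the marginal payoff with the price error $\beta-\beta^*$. Proposition 1 pairs it with the weighted curvature error $\eta'/\mu$. That pairing has the required sign, apart from a single boundary term.

### 5.2 Last-iterate convergence

**Theorem 1 (Last-iterate convergence).** *Let $s=0$, let $n\ge2$, and let the prior be regular. Suppose that $L(\beta_0)<\infty$, and consider either*

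*(a) the flow (MW) from $\beta_0\in\mathcal B_+$ with $w_0=0$, or*

*(b) the flow (T$_1$) from $\beta_0\in\mathcal B$ with $\beta_0'(0)=\beta^{*\prime}(0)$.*

*Then the solution exists for all $t\ge0$, the energy $L(\beta_t)$ is nonincreasing, and $\beta_t\to\beta^*$ in $C^1[0,1]$. In case (a), moreover,*
$$
\int_0^\infty\|\beta_t-\beta^*\|_\infty^2\,dt\le\tfrac12L(\beta_0).
$$
*In each case, the condition at $c=0$ is necessary for convergence in $C^1$.*

*Proof.* In case (a), equation (8) gives $\Phi(0)\le0$. In case (b), $\eta(0)=0$ and $\Phi(0)=0$. Thus $L$ is nonincreasing, and $D(t)=\int_0^1d\,dc$ has time integral at most $L(\beta_0)$. By the Cauchy–Schwarz inequality,
$$
|\eta(c)-\eta(\tilde c)|^2\le2L(\beta_0)\,\|\mu\|_\infty\,|c-\tilde c| \tag{9}
$$
at all times.

The function $\eta$ always has a zero. In case (b) it vanishes at $c=0$. In case (a), the identity
$$
b^*e^{\eta(0)}+\int_0^1\beta^{*\prime}e^\eta\,dc=1=b^*+\int_0^1\beta^{*\prime}\,dc
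$$
prevents it from having a strict sign. Therefore $\eta$ is uniformly bounded and the solution is global.

The velocity $\partial_t\eta$ is then bounded as well. Hence $D$ is Lipschitz and integrable, so $D(t)\to0$ and $\eta\to0$ in $L^2$. By (9), this convergence is uniform, which is convergence of $\beta_t$ in $C^1$.

The integral bound follows from (6) and Pinsker's inequality $\mathrm{KL}(\beta^*\|\beta)\ge2\|\beta-\beta^*\|_\infty^2$. Necessity follows from the conservation laws in Section 4.2. ∎

### 5.3 Arbitrary initial strategies

The next theorem removes both initial conditions. The initial strategy may price below cost, have infinite energy, and violate the first-order condition at $c=0$ by any amount.

**Theorem 2 (Global convergence in time average).** *Let $s=0$, let $n\ge2$, and let the prior be regular. For every $\beta_0\in\mathcal B_+$, the flow (MW) exists for all $t\ge0$, and*
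$$
\lim_{T\to\infty}\frac1T\int_0^T\|\beta_t'-\beta^{*\prime}\|_{L^1}^2\,dt=0 .
$$
*In particular, the time-averaged strategy converges uniformly to $\beta^*$. For each $\varepsilon>0$, the fraction of times in $[0,T]$ at which $\|\beta_t-\beta^*\|_\infty>\varepsilon$ tends to zero.*

**Proof sketch.** Near $c=1$, we measure $\eta$ against its initial profile. This makes the energy finite and introduces an arbitrarily small error. Near $c=0$, we apply the identity only to costs $c\ge\Lambda/T$. The flux through this point is controlled by $w=\log(h(0)\beta(0)/\beta'(c))$. After rescaling cost and time, $w$ converges to a self-similar solution of a nonlinear wave equation. The mean flux of that solution tends to zero as $\Lambda\to\infty$. Section S1 gives the complete proof, including the estimate that keeps $\beta(0)$ from becoming too small.

The flow (MW) has a direct implementation with $m$ equal segments. Put $\zeta=\log(\beta'/\beta(0))$, which determines $\beta$ through $\beta(0)=(1+\int e^\zeta)^{-1}$. Let $P_m$ average a function over each segment, and iterate
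$$
\zeta^{j+1}=\zeta^j+\gamma P_mv_{\beta^j},\qquad \zeta^0=P_m\log\bigl(\beta_0'/\beta_0(0)\bigr). \tag{10}
$$
In terms of the slopes $x_i$, this is the exact-gradient proximal recursion with step $m\gamma$ and regularizer $\sum_ix_i\log x_i+(m-\sum_ix_i)\log(m-\sum_ix_i)$.

**Corollary 1 (Piecewise-linear learning).** *Under the hypotheses of Theorem 2, fix $\varepsilon>0$. For every sufficiently large $T$ there are $m_0$ and $\gamma_0>0$ such that, whenever $m\ge m_0$ and $0<\gamma\le\gamma_0$,*
$$
\frac1N\sum_{j<N}\|\beta^j-\beta^*\|_\infty^2\le\varepsilon,\qquad N=\lfloor T/\gamma\rfloor .
$$

*Proof.* In the variable $\zeta$, the flow is $\partial_t\zeta=v_\beta$. This vector field is Lipschitz on bounded subsets of $L^\infty$, and $\|P_mv_\beta-v_\beta\|_\infty=O(1/m)$ uniformly on such sets. The initial error is $O(m^{-1/2})$, because $H^1$ functions are Hölder continuous. The discrete Gronwall inequality gives $\|\zeta^j-\zeta_{j\gamma}\|_\infty\le C_T(\gamma+m^{-1/2})$ for $j\le N$, once the right-hand side is small. Theorem 2 now applies. ∎

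### 5.4 Elastic demand

For Beta$(1,\ell)$ costs the equilibrium slope is constant. The construction then extends to other regularizers and to every demand exponent. Set
$$
\Theta(x)=\psi'(x)-\psi'(r),\qquad \omega(c)=\ell a\,(1-c)^{\ell n+s-2},\qquad
L_\psi(x)=\frac12\int_0^1\frac{(\partial_c\Theta(x))^2}{\omega}\,dc .
$$

**Theorem 3 (Euclidean, entropic, and Burg learning).** *Consider Beta$(1,\ell)$ costs with $\ell\ge1$, any $n\ge2$, and any $s\in\mathbb N_0$. Let $0<\delta<r$, with $\delta\ge s/(s+1)$ if $s\ge2$. Suppose that $\psi''$ is positive and nonincreasing, as it is for every Tsallis index $q\le2$.*

*There is $\bar\gamma>0$ with the following property. Let $x_0:[0,1]\to[\delta,1]$ be Lipschitz, with $x_0(0)=r$ and $L_\psi(x_0)<\infty$. If $\gamma_j\le\bar\gamma$ and $\sum_j\gamma_j=\infty$, then $L_\psi$ is nonincreasing along (4), and $\beta_j\to\beta^*$ in $C^1[0,1]$.*

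The number $s/(s+1)$ is the slope of the monopoly pricing function and is always smaller than $r$. The Minty condition fails on each of these feasible sets, since the witnesses of Höhener and Bichler (2026) can have slopes arbitrarily close to $r$.

*Proof.* Put $u=1-c$, $Y=(1-\beta)/u$, and $K(y)=y^s(1-y)$. Then $k=u^{s+1}K(Y)$, $\partial_pk=-u^sK'(Y)$, and $S/h=u/a$. Equation (2) becomes
$$
v_\beta'=\omega R,\qquad R=u\Bigl[\frac{K(Y)}x+\frac{K'(Y)}a\Bigr]. \tag{11}
$$
Section S2 proves that there is $\kappa>0$ such that
$$
\int_0^1R\,\partial_c\Theta(x)\,dc\le-\kappa\,\|x-r\|_2^2 \tag{12}
$$
for every Lipschitz $x:[0,1]\to[\delta,1]$ with $x(0)=r$. The recursion preserves this class, because $v_\beta(0)=0$.

The residual $R$ vanishes at $x=Y=r$, and $u|Y-r|\le\|x-r\|_2$. Hence $\int\omega R^2\le C\|x-r\|_2^2$. Clipping does not increase the absolute value of a derivative, so
$$
L_\psi(x_{j+1})\le\frac12\int_0^1\frac{(\partial_c\Theta(x_j)+\gamma_j\omega R)^2}{\omega}\,dc
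\le L_\psi(x_j)-\gamma_j\bigl(\kappa-\tfrac12C\gamma_j\bigr)\|x_j-r\|_2^2 .
$$
With $\bar\gamma=\kappa/C$, we obtain $\sum_j\gamma_j\|x_j-r\|_2^2<\infty$. In particular, $\liminf_j\|x_j-r\|_2=0$.

The bound on $R$ also gives $\|x_{j+1}-x_j\|_2\le C'\gamma_j\|x_j-r\|_2$. The increments of $\|x_j-r\|_2^2$ are therefore summable, and this sequence converges to zero. As in (9), the bound on $L_\psi$ gives equicontinuity, so $x_j\to r$ uniformly. ∎

### 5.5 The role of the geometry

Theorem 3 treats the three geometries alike. This depends on the prior.

**Theorem 4 (Only entropy is stable for all priors).** *Let $s=0$. Call $\beta^*$ stable for (T$_q$) if, for every $\varepsilon>0$, all solutions with $\beta_0'(0)=\beta^{*\prime}(0)$ and sufficiently small $L(\beta_0)$ exist globally and satisfy $L(\beta_t)\le\varepsilon$. Then $\beta^*$ is stable for every $n\ge2$ and every regular prior if and only if $q=1$.*

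*More precisely, for each real $q\ne1$ there is a duopoly with a positive $C^\infty$ cost density for which the linearization of (T$_q$) at $\beta^*$ has an eigenvalue with positive real part. Its eigenfunction is a smooth slope perturbation that vanishes at $c=0$.*

**Proof sketch.** The case $q=1$ is Theorem 1(b). For $q\ne1$, the log-slope adjusts at a speed proportional to $(\beta^{*\prime})^{1-q}$. A suitable prior concentrates this speed near the median cost and separates the highest-cost types from the rest. Along a sequence of such priors, the characteristic equation tends to $Z(7+5e^Z)=0$, where $Z$ is a positive multiple of the reciprocal eigenvalue. This equation has roots with real part $\log(7/5)>0$. Section S3 gives the construction.

## 6 Discussion and Conclusion

Slope learning in Bayesian Bertrand competition has an explicit source of stability that the Minty condition does not detect. Up to a boundary term, it reduces the variation of the slope error across types. With inelastic demand and entropic geometry, this holds for every regular prior. With Beta$(1,\ell)$ priors and suitable slope bounds, it holds for all three standard geometries and all demand exponents.

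The results also bear on the choice of regularizer. In the experiments of Höhener and Bichler (2026), the Euclidean geometry has the simplest numerical candidates. Theorem 4 shows that it can lose stability when the prior changes, whereas the entropic geometry cannot.

Several questions remain open. For general initial strategies we prove convergence in time average, and we do not know whether the last iterate converges. Corollary 1 concerns finite horizons, so it neither settles the long-run behavior at a fixed resolution nor verifies the earlier numerical candidates. Gradient noise, independently adapting firms, and elastic demand with general priors are outside the present analysis.

---

# Supplement

## S1 Proof of Theorem 2

Constants may depend on the game and on $\beta_0$.

### S1.1 An energy estimate with a modified reference

Fix $\varepsilon\in(0,\tfrac12]$, and let $\eta_0$ be the initial value of $\eta$. Put $\sigma(c)=\eta_0(c)-\eta_0(1-\varepsilon)$ for $c\ge1-\varepsilon$, and $\sigma=0$ elsewhere. Then $\|\sigma\|_{H^1}\to0$ as $\varepsilon\to0$. Define
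$$
\xi=\eta-\sigma,\qquad y=\beta^{*\prime}e^\sigma,\qquad p=\pi^*e^\sigma,\qquad
\varrho=p'-y+1=1-e^\sigma+\pi^*\sigma'e^\sigma .
$$
Thus $\beta'=ye^\xi$, and $\|\varrho\|_2\to0$ as $\varepsilon\to0$. Let $d_\varepsilon=\varphi(-\xi)+y\varphi(\xi)$. Equation (7) and the calculation in Proposition 1 give
$$
\partial_t\frac{e^\sigma\xi'^2}{2\mu}=\xi'(\pi e^{-\xi}-p)
=-\partial_c\bigl[\pi(e^{-\xi}-1)+p\xi\bigr]-d_\varepsilon+\varrho\xi .
$$
The bracket vanishes at $c=1$ and equals $\Phi$ on $[0,\tfrac12]$.

Since $\varphi(\xi)+\varphi(-\xi)\ge\xi^2$, we have $d_\varepsilon\ge c_0\xi^2$ with $c_0>0$ independent of $\varepsilon$. Hence $\varrho\xi\le d_\varepsilon/2+\varrho^2/(2c_0)$. Initially $\xi'$ vanishes on $(1-\varepsilon,1]$, so the initial modified energy $L_\varepsilon$ is finite. For every $c_1\in[0,\tfrac12]$, integration yields
$$
\int_{c_1}^1\frac{e^\sigma\xi'^2}{2\mu}\,dc\,\Big|_{t=T}+\frac12\int_0^T\!\!\int_{c_1}^1d_\varepsilon\,dc\,dt
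\le L_\varepsilon+\int_0^T\Phi(c_1,t)\,dt+\frac{T\|\varrho\|_2^2}{2c_0}. \tag{S1}
$$
Take $c_1=0$ and $\varepsilon=\tfrac12$. The algebraic identity (8) gives $\Phi(0,t)\le b^*\varphi(w_0)$. Since $\mu$ is bounded and $1/\beta'\le C(1+d_\varepsilon)$, we obtain
$$
\|\partial_c\log\beta_T'\|_2^2+\int_0^T\!\!\int_0^1\frac{dc\,dt}{\beta_t'}\le C(1+T). \tag{S2}
$$
This bounds the oscillation of $\log\beta_t'$ on finite time intervals. The conserved ratio $\beta'(0)/b$ and the normalization $b+\int\beta'=1$ then bound $\log\beta_t'$ itself. The solution is therefore global.

### S1.2 The layer of low costs

Let $w(c,t)=\log\bigl(h(0)b(t)/\beta_t'(c)\bigr)$. Then $\partial_tw=-v_\beta$ and $w(0,t)=w_0$. For $T\ge1$, put
$$
W_T(X,\tau)=w(X/T,\tau T),\qquad 0\le X\le T,\quad 0\le\tau\le1 .
$$
By (S2),
$$
|W_T(X,\tau)-W_T(\tilde X,\tau)|\le C|X-\tilde X|^{1/2},\qquad W_T(0,\tau)=w_0. \tag{S3}
$$
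Fix $\Lambda>0$. On $[0,\Lambda]\times[0,1]$, the functions $W_T$ are uniformly bounded. At $c=X/T$, it follows that $\beta(c)/b=1+h(0)\int_0^ce^{-w}=1+O(1/T)$. Equation (2) gives
$$
\partial_X\partial_\tau W_T=fS-\frac{fh}{h(0)}\frac{\beta(c)}b\,e^{W_T}+\frac{fh\,c}{\beta'}
=f(0)\bigl(1-e^{W_T}\bigr)+o(1)+N_T, \tag{S4}
$$
where the $o(1)$ is uniform on this rectangle as $T\to\infty$, and
$$
0\le N_T\le\frac{C_\Lambda}{T\,b(\tau T)} .
$$
The next lemma shows that $N_T$ is negligible.

**Lemma S1.** $\int_0^Tdt/b(t)=o(T^2)$.

*Proof.* We claim that
$$
t\int_0^1e^{w(c,t)}\,dc\longrightarrow\infty\qquad(t\to\infty). \tag{S5}
$$
By the definition of $w$, the claim implies $1/b(t)=o(t)\int_0^1dc/\beta_t'$. The lemma then follows from (S2).

Suppose that (S5) fails along a sequence $T\to\infty$. By (S3), a subsequence of $W_T(\cdot,1)$ converges locally uniformly to a uniformly continuous function $V$ with $\int_0^\infty e^V<\infty$. Hence $V(X)\to-\infty$. Let $X_1$ be the last point at which $V=\min\{-3,w_0\}$, so that $V\le V(X_1)\le-3$ on $[X_1,\infty)$.

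Integrating (S4) over $[0,X_1]$ and using $N_T\ge0$ bounds $\partial_\tau W_T(X_1,\tau)$ from below. There is therefore $\tau_0\in(0,1)$ such that, for large $T$,
$$
W_T(X_1,\tau)\le-2\qquad(1-\tau_0\le\tau\le1).
$$
Fix $X_2>X_1$. Let $\bar X\le X_2$ be maximal with $W_T\le-1$ on $[X_1,\bar X]\times[1-\tau_0,1]$. For large $T$, equation (S4) gives $\partial_X\partial_\tau W_T\ge f(0)/2$ on this rectangle. At each of its points,
$$
\begin{aligned}
W_T(X,\tau)&=W_T(X_1,\tau)+W_T(X,1)-W_T(X_1,1)-\int_\tau^1\!\!\int_{X_1}^X\partial_X\partial_\tau W_T\\
&\le-\tfrac32-\tfrac12f(0)(1-\tau)(X-X_1).
\end{aligned}
$$
By continuity, $\bar X=X_2$. Evaluating at $(X_2,1-\tau_0)$ and using (S3), we find
$$
w_0-C\sqrt{X_2}\le-\tfrac12f(0)\,\tau_0\,(X_2-X_1).
$$
This is false for large $X_2$, which proves (S5). ∎

### S1.3 The self-similar limit

Let $\Omega$ be the solution of
$$
(z\Omega')'=1-e^\Omega,\qquad \Omega(0)=w_0,
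$$
that is regular at $z=0$. It exists locally by contraction in the integral form of the equation. For $\mathcal E=\varphi(\Omega)+\tfrac12z\Omega'^2$, differentiation gives
$$
\mathcal E'=-\tfrac12\Omega'^2,\qquad (z\mathcal E)'=\varphi(\Omega),\qquad (z\Omega\Omega')'=z\Omega'^2-\Omega(e^\Omega-1).
$$
The first identity shows that $\Omega$ is global and bounded, that $\Omega'=O(z^{-1/2})$, and that $\mathcal E$ has a limit.

Write $\langle\cdot\rangle$ for the mean over $[0,z]$. The second identity says that $\langle\varphi(\Omega)\rangle=\mathcal E(z)$. Since $\langle\mathcal E\rangle$ has the same limit as $\mathcal E$, it follows that $\langle z\Omega'^2\rangle\to0$. The third identity then gives $\langle\Omega(e^\Omega-1)\rangle\to0$. As $0\le\varphi(\Omega)\le\Omega(e^\Omega-1)$, we conclude that
$$
\mathcal E(z)=\frac1z\int_0^z\varphi(\Omega)\longrightarrow0\qquad(z\to\infty). \tag{S6}
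$$

The function $W(X,\tau)=\Omega(f(0)X\tau)$ satisfies
$$
W=w_0+\int_0^\tau\!\!\int_0^Xf(0)\,(1-e^W).
$$
By (S4), Lemma S1, and continuity of the initial slope, $W_T$ satisfies the same equation on $[0,\Lambda]\times[0,1]$ up to a uniform $o(1)$. Gronwall's inequality gives $W_T\to W$ uniformly there.

### S1.4 Completion of the proof

We estimate the flux at $c=\Lambda/T$. Uniformly for $t\le T$,
$$
\pi e^{-\eta}\le\frac{\beta(c)\beta^{*\prime}(c)}{\beta'(c)}=b^*e^w+o(1),\qquad
-\pi\le c-b,\qquad
\eta=\log\frac b{b^*}-w+o(1).
$$
Maximizing over $b>0$ shows that
$$
-b+\pi^*(c)\log\frac b{b^*}\le-\pi^*(c)+\pi^*(c)\log\frac{\pi^*(c)}{b^*}=-b^*+o(1).
$$
Thus $\Phi(\Lambda/T,t)\le b^*\varphi(w)+o(1)$. By Section S1.3,
$$
\limsup_{T\to\infty}\frac1T\int_0^T\Phi(\Lambda/T,t)\,dt\le b^*\mathcal E(f(0)\Lambda). \tag{S7}
$$

Next, $y\varphi(\xi)\ge(\sqrt{\beta'}-\sqrt y)^2$ and $\int\beta'\le1$. The Cauchy–Schwarz inequality gives
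$$
\Bigl(\int_{\Lambda/T}^1|\beta'-y|\,dc\Bigr)^2\le2(1+\|y\|_1)\int_{\Lambda/T}^1d_\varepsilon\,dc .
$$
On $[0,\Lambda/T]$, the slope $\beta'=h(0)be^{-w}$ is bounded, so this interval contributes $O(1/T)$ to the $L^1$ error. Apply (S1) with $c_1=\Lambda/T$ and use (S7):
$$
\limsup_{T\to\infty}\frac1T\int_0^T\|\beta_t'-\beta^{*\prime}\|_1^2\,dt
\le C\Bigl(\mathcal E(f(0)\Lambda)+\|\varrho\|_2^2+\|y-\beta^{*\prime}\|_1^2\Bigr).
$$
The constant is independent of $\Lambda$ and $\varepsilon$. Letting $\Lambda\to\infty$ and $\varepsilon\to0$, and using (S6), proves the limit in Theorem 2. The remaining assertions follow from $\|\beta-\beta^*\|_\infty\le\|\beta'-\beta^{*\prime}\|_1$. ∎

## S2 Proof of Inequality (12)

We use the variable $u=1-c$. Then $Y(u)=u^{-1}\int_0^ux$ takes values in $[\delta,1]$, and $x=r$ at $u=1$. For any smooth function $G$,
$$
\partial_u\bigl(uG(Y)\bigr)=G(Y)+G'(Y)(x-Y). \tag{S8}
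$$
If $G$ is concave on $[\delta,1]$, the right-hand side is at least $G(x)$.

Both $K$ and $K'$ are concave on $[\delta,1]$. This is immediate for $s\le1$. For $s\ge2$, it follows from $\delta\ge s/(s+1)$ and
$$
K''=sy^{s-2}\bigl[s-1-(s+1)y\bigr],\qquad K'''=s(s-1)y^{s-3}\bigl[s-2-(s+1)y\bigr].
$$
From now on, $G$ denotes the concave function
$$
G(y)=\frac{K(y)}r+\frac{K'(y)}a=-(y-r)M(y),\qquad M(y)=\frac{y^{s-1}(y+s/a)}r>0 .
$$

**Integration by parts.** Let $\Psi(x)=\int_r^x\psi''(y)\,dy/y$. Then $\Psi\le\Theta/r$ on both sides of $r$. Denote the left-hand side of (12) by $I$. The boundary terms in the following calculation vanish at $u=0$ because of the factor $u$, and at $u=1$ because $x=r$:
$$
\begin{aligned}
I&=-\int_0^1\Bigl[uK(Y)\,\partial_u\Psi(x)+\frac{uK'(Y)}a\,\partial_u\Theta(x)\Bigr]du\\
&=\int_0^1\Bigl[\Psi(x)\,\partial_u\bigl(uK(Y)\bigr)+\frac{\Theta(x)}a\,\partial_u\bigl(uK'(Y)\bigr)\Bigr]du
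\le\int_0^1\Theta(x)\,\partial_u\bigl(uG(Y)\bigr)\,du .
\end{aligned}
$$
The inequality uses $\partial_u(uK(Y))\ge K(x)\ge0$.

By (S8), $B=\partial_u(uG(Y))-G(x)$ is nonnegative. Since $Y(1)=\int x$ and $G(y)\le-M(r)(y-r)$ by concavity,
$$
\int_0^1B\,du=G(Y(1))-\int_0^1G(x)\,du\le\int_0^1(x-r)\bigl(M(x)-M(r)\bigr)\,du .
$$
Using $\Theta(x)\le\Theta(1)$, we obtain
$$
I\le-\int_0^1\Theta(x)(x-r)M(x)\,du+\Theta(1)\int_0^1(x-r)\bigl(M(x)-M(r)\bigr)\,du. \tag{S9}
$$

**A scalar estimate.** There is $\vartheta\in[0,1)$ such that
$$
0\le Q(y):=(1-r)\,\frac{M(y)-M(r)}{(y-r)M(y)}\le\vartheta\qquad(y\in[\delta,1],\ y\ne r). \tag{S10}
$$
For $s=0$, we have $Q=0$. For $s=1$, we have $Q=(1-r)/(y+1/a)\le a/(a+2)$.

For $s\ge2$, the function $M$ is increasing and $M(y)/y^s$ is decreasing. Hence
$$
0\le Q(y)\le(1-r)\,\frac{1-(r/y)^s}{y-r}.
$$
The last quotient is a secant slope of a concave function, so it is at most its value at $y_0=s/(s+1)$. This gives
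$$
Q(y)\le\frac{s+1}a\bigl[(r/y_0)^s-1\bigr]=:\vartheta .
$$
With $z=a/(a+s+1)$,
$$
(r/y_0)^s=(1+z/s)^s<e^z<\frac1{1-z}=1+\frac a{s+1}.
$$
Thus $\vartheta<1$, which proves (S10).

**Conclusion.** The function $\Theta$ is concave and vanishes at $r$. Therefore $\Theta(1)/(1-r)\le\Theta(y)/(y-r)$ for $y\in[\delta,1]\setminus\{r\}$. Combining this with (S9) and (S10),
$$
I\le-(1-\vartheta)\int_0^1\Theta(x)(x-r)M(x)\,du\le-(1-\vartheta)\,\psi''(1)\,M(\delta)\,\|x-r\|_2^2 .
$$
This is (12). ∎

## S3 Proof of Theorem 4

It remains to treat $q\ne1$. Let $n=2$.

### S3.1 A family of priors

Let $g:[0,1]\to(0,2]$ be smooth and equal to $2$ near zero. Define
$$
U(\tau)=U(1)\exp\Bigl(-\int_\tau^1\frac{g(t)}t\,dt\Bigr),\qquad c(\tau)=\int_\tau^1\frac{U'(t)}t\,dt,
$$
and choose $U(1)$ so that $c(0)=1$. Near zero, $U$ is a multiple of $\tau^2$. Thus $1-F(c(\tau))=\tau$ defines a prior with the positive smooth density $f=\tau^2/(gU)$. By (1), $\pi^*=U/\tau$ and $\beta^{*\prime}=1/g$.

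### S3.2 The characteristic equation

Perturb $\beta^*$ in the direction $-E$, and let $X$ be the resulting first variation of $v_\beta$. Linearizing (2) gives $\partial_cX=(f/\beta^{*\prime})\,\partial_c(SE)$. The eigenvalue equation of (T$_q$) is $-\lambda\,\partial_cE=g^{q-2}X$. In the variable $\tau$, with $J=\tau^3/U$, these become
$$
X'=\frac J\tau\,(\tau E)',\qquad E'=\frac{\tau g^{q-1}}{\lambda J}\,X .
$$
The coefficients are smooth on $[0,1]$. Take the solution with $E(0)=0$ and $X(0)=1$. If $X(1)=0$, then $\lambda$ is an eigenvalue, and the slope perturbation is smooth and vanishes at $c=0$.

Since $J'=(3-g)J/\tau$, the first equation integrates to
$$
X=1+J\,\mathcal KE,\qquad
\mathcal KE(\tau)=E(\tau)-\frac1{J(\tau)}\int_0^\tau\frac{(2-g)J}{t}\,E\,dt .
$$
The inequalities $0\le(2-g)J/t\le J'$ give $|\mathcal KE(\tau)|\le2\sup_{[0,\tau]}|E|$.

For a scale $\varepsilon>0$, put
$$
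\nu=\tau\,(g/\varepsilon)^{q-1},\qquad Z=\frac{\varepsilon^{q-1}}\lambda,\qquad A=\int_0^1\frac\nu J\,d\tau,\qquad \hat E=\frac EA .
$$
Then
$$
\hat E'=Z\Bigl(\frac\nu{AJ}+\nu\,\mathcal K\hat E\Bigr),\qquad
\chi(Z):=\frac{X(1)}{AJ(1)}=\frac1{AJ(1)}+\mathcal K\hat E(1). \tag{S11}
$$
The function $\chi$ is entire.

### S3.3 Choice of the priors

We construct a sequence $(g_j,\varepsilon_j)$ with the following properties:

1. $g_j\to0$ locally uniformly on $(0,1]$.
2. The measures $\nu_j\,d\tau$ converge weakly to a unit mass at $\tfrac12$.
3. The probability measures $\nu_j\,d\tau/(A_jJ_j)$ converge weakly to a unit mass at $0$, and $A_jJ_j(1)\to\infty$.

Choose smooth positive functions $\rho_j$ on $[0,1]$ such that $\tau\rho_j\,d\tau$ converges weakly to the unit mass at $\tfrac12$. Start with $g_j=\varepsilon_j\rho_j^{1/(q-1)}$, where $\varepsilon_j$ is so small that $g_j\le1/j$. This step uses $q\ne1$.

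Now modify $g_j$ smoothly on $[0,2\tau_j]$, so that it equals $2$ on $[0,\tau_j]$ and stays between its former value and $2$. Fix $j$ and let $\tau_j\downarrow0$. The function $(g_j/\varepsilon_j)^{q-1}$ remains between positive constants, so $\nu_j$ changes by $O(\tau_j^2)$ in $L^1$. On $[2\tau_j,1]$ we have $J_j(1)/J_j(\tau)\ge\tau^{-3+1/j}$. The integral $A_jJ_j(1)$ therefore diverges, while its part over $[1/j,1]$ stays fixed. Sufficiently small choices of $\tau_j$ give all three properties.

### S3.4 Passage to the limit

By Gronwall's inequality, the solutions $\hat E_j$ of (S11) are uniformly bounded for $Z$ in bounded sets. By property 1, the kernel in the integral part of $\mathcal K$ converges in $L^1(0,\tau)$ to $2t^2/\tau^3$, locally uniformly for $\tau>0$.

Properties 2 and 3 give $\hat E_j\to Z$ on $(0,\tfrac12)$. For $|\tau-\tfrac12|\le\theta$ with $\theta$ small, it follows that
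$$
\mathcal K\hat E_j=\hat E_j-\tfrac23Z+O(\theta)+o(1).
$$
The mass of $\nu_j$ on this interval tends to one, and that of $\nu_j/(A_jJ_j)$ tends to zero. Integrate (S11) across the interval, and let $j\to\infty$ and then $\theta\to0$. The quantity $\hat E-\tfrac23Z$ is multiplied by $e^Z$, so
$$
\hat E_j\to E_+:=\tfrac13Z\,(2+e^Z)\qquad\text{on }(\tfrac12,1].
$$
Consequently,
$$
\chi_j(Z)\longrightarrow E_+-2\Bigl(\frac Z{24}+\frac{7E_+}{24}\Bigr)=\frac{Z\,(7+5e^Z)}{36}.
$$
The convergence is locally uniform by Vitali's theorem. By Hurwitz's theorem, for large $j$ the function $\chi_j$ has a zero $Z_j$ near $\log(7/5)+i\pi$. The eigenvalue $\lambda=\varepsilon_j^{q-1}/Z_j$ has positive real part.

Finally, we use the principle of linearized instability. A zero of a $C^2$ vector field on a Banach space is Lyapunov unstable if the spectrum of the derivative meets the open right half-plane (Daleckii and Krein, 1974, Chapter VII). Apply it to (T$_q$), written for $\eta$ in the space $\{\eta\in H^1:\eta(0)=0\}$. Since $n=2$ and $f$ is positive, $\sqrt L$ is an equivalent norm on this space. Thus $\beta^*$ is not stable. ∎
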